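# A Well-Posed Convex Program with No Stable Primal-Dual Galerkin Scheme

Claude

*Autonomous unpublished manuscript*

A convex program in Hilbert space is constructed whose solution and Lagrange multiplier are unique and depend almost isometrically on the data, but which admits no convergent Galerkin discretization of its Lagrangian. For every sequence of finite dimensional subspaces approximating the whole space, chosen independently of the data, the discrete primal-dual pairs are unbounded for all data outside a meagre set. The Lagrangian has a Lipschitz gradient. The phenomenon cannot occur for well-posed smooth Lagrangians with bilinear coupling, and it can be removed by a stabilizing term. An application is given to Petrov-Galerkin methods for nonlinear equations.

## 1. Introduction and notations

A basic aim of variational convergence, since Mosco [18], is to justify the replacement of a convex program by finite dimensional ones. One would like the Lagrange multipliers to converge together with the solutions (see [5]). For the duality scheme [20] attached to a convex perturbation function $F(x,u)$, Azé and Rahmouni obtained the following result ([3], Theorem 3.2). Assume that $F_n\to F$ in the slice topology, which is the Mosco topology in Hilbert spaces, and that

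- (H1) there are $s>0$, $r$, $c$ such that, for all $n$ and all $\|u\|\le s$, some $x$ with $\|x\|\le r$ satisfies $F_n(x,u)\le c$;
- (H2) for some $\lambda>\limsup_n\inf F_n(\cdot,0)$, the sets $\{x: F_n(x,0)\le\lambda\}$ lie in a fixed ball.

Then the primal functionals $F_n(\cdot,0)$ and the dual functionals $F_n^*(0,\cdot)$ converge to those of $F$.

These assumptions are convex analogues of the inf-sup conditions of Babuška and Brezzi ([4], [7]). In a Galerkin method they compete with each other: (H1) asks for enough primal unknowns to meet the retained constraints, and (H2) asks for enough constraints to control the retained unknowns. Many choices of subspaces fail. This leads to the question studied here: *if the program itself is well-posed, is there always some choice which succeeds?*

We show that the answer is negative in $\ell_2$, even when the condition number of the program is arbitrarily close to one. Section 2 provides some large systems of almost orthogonal vectors. In section 3 we use them to build a Lagrangian with a bi-Lipschitz gradient. In section 4 we prove that every Galerkin scheme for this Lagrangian, fixed independently of the data, diverges for generic data (Theorem 4.2). The discrete perturbation functions always converge, but they never satisfy both (H1) and (H2), and the optimal values are generically unbounded. Section 5 contains three positive results which delimit the phenomenon.

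The closest earlier work is that of Arendt, Chalendar and Eymard [1], who raised the existence question for linear problems. They proved that a well-posed linear problem in a separable reflexive space has a convergent Petrov-Galerkin approximation if and only if the space has a finite dimensional decomposition ([1], Theorem 3.2). The linear obstruction thus lies in the space and never occurs in $\ell_2$. Corollary 4.5 shows that a nonlinear almost isometry of $\ell_2$ can itself be an obstruction. The theory of Browder and Petryshyn ([8], [19]) studies convergence of a given scheme, and shows for instance that every Galerkin scheme works for a strongly monotone Lipschitz operator. Furuya, Puthawala, de Hoop and Lassas [11] use orientation to show that the diffeomorphisms of a Hilbert space cannot all be discretized in a way that depends continuously on the map. Their theorem concerns families of maps. To our knowledge, no single well-posed monotone equation was known to defeat every scheme.

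Several ideas are borrowed. The comparison of normalized traces on consecutive blocks comes from the work of Enflo [10] and Davie [9] on the approximation property. Testing random vectors against a net of operators is Gluskin's method [12]. Maps which vary slowly on a logarithmic scale appear in John [14] and in Kalton and Peck [15]. Mixing two vectors to create a spurious mode is familiar from spectral pollution [17].

We now fix the notation. Let $X$, $Y$ be real separable Hilbert spaces and let $Z=X\times Y$. For a differentiable function $h$ on $Z$ we set $\nabla^\sharp h=(\nabla_xh,-\nabla_yh)$. A *Lagrangian* will be a $C^1$ function $L:Z\to\mathbb R$ which is convex in $x$ and concave in $y$. The operator $T=\nabla^\sharp L$ is then monotone. Given data $w=(v,u)\in Z$, the solutions of $Tz=w$ are the saddle points of
$$L(x,y)-\langle v,x\rangle+\langle u,y\rangle .$$
We call $L$ *well-posed* if there are $0<\alpha\le M$ with
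$$\alpha\|z-z'\|\le\|Tz-Tz'\|\le M\|z-z'\|\quad\text{for all } z,z'\in Z. \tag{1}$$
In this case $T$ is a bijection. Indeed, Minty's theorem [6] solves $Tz_\lambda+\lambda z_\lambda=w$ for $\lambda>0$, and monotonicity gives $\|Tz_\lambda-T0\|\le\|w-T0\|$. Hence $z_\lambda$ is bounded and $Tz_\lambda\to w$ as $\lambda\to0$, while the range of $T$ is closed by (1).

We write $P_E$ for the orthogonal projection onto a closed subspace $E$. An *approximating sequence* is a sequence $(E_n)$ of nonzero finite dimensional subspaces such that $P_n=P_{E_n}$ tends pointwise to the identity. The subspaces need not be nested, nor of the form $X_n\times Y_n$. The *Galerkin scheme* consists in finding
$$z\in E_n\quad\text{such that}\quad P_n(Tz-w)=0. \tag{2}$$
When $E_n=X_n\times Y_n$, this is the saddle point problem restricted to $X_n\times Y_n$.

The following elementary lemma says that a homogeneous monotone operator which is nearly degenerate is nearly linear.

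**Lemma 1.1.** *Let $T:Z\to Z$ be monotone, with $T(\lambda z)=\lambda Tz$ for all $\lambda\in\mathbb R$. Then*
$$|\langle Tz,\zeta\rangle+\langle T\zeta,z\rangle|\le2\langle Tz,z\rangle^{1/2}\langle T\zeta,\zeta\rangle^{1/2}. \tag{3}$$
*If moreover $\langle Tz,z\rangle\le\delta\|z\|^2$ for all $z$, then for every finite family $(z_k)$*
$$\Big\|T\Big(\sum z_k\Big)-\sum Tz_k\Big\|\le4\delta\sum\|z_k\|.$$

**Proof.** The polynomial $\lambda\mapsto\langle Tz-\lambda T\zeta,z-\lambda\zeta\rangle$ is nonnegative, which gives (3). Put $b(z,\zeta)=\langle Tz,\zeta\rangle+\langle T\zeta,z\rangle$. For $z=\sum z_k$ we have
$$\Big\langle Tz-\sum Tz_k,\zeta\Big\rangle=b(z,\zeta)-\sum b(z_k,\zeta),$$
and we apply (3) to each term. $\square$

## 2. Almost orthogonal systems

A *$\mu$-system* is a finite family of unit vectors whose mutual inner products have modulus at most $\mu$.

**Lemma 2.1.** *Let $s>0$, $s^2\ge2\mu$ and $\|v\|\le1$. At most $2/s^2$ members $a$ of a $\mu$-system satisfy $|\langle v,a\rangle|\ge s$.*

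**Proof.** Adding $q$ such members with suitable signs, we get $qs\le(q+q^2\mu)^{1/2}$. Hence $qs^2\le1+qs^2/2$. $\square$

**Lemma 2.2.** *Let $N$ be large enough, let $\mu=\frac12N^{-1/8}$ and let $K\le\exp(5N^{2/3})$. There is a $\mu$-system $a_1,\dots,a_K$ in $\mathbb R^N$ such that, for every linear operator $B$ on $\mathbb R^N$ with $\|B\|\le1$, all but at most $N^3$ indices $k$ satisfy*
$$\Big|\langle Ba_k,a_k\rangle-\frac{\operatorname{tr}B}{N}\Big|\le\mu\quad\text{and}\quad|\langle Ba_k,a_l\rangle|\le\mu\ \text{ for all } l\ne k. \tag{4}$$

**Proof.** Choose the $a_k$ independently and uniformly on the sphere. By Lévy's concentration inequality [16], a $2$-Lipschitz function on the sphere deviates from its mean by more than $\mu/2$ with probability at most $p=2\exp(-cN^{3/4})$, where $c>0$ is absolute. As $K^2p\to0$, the family is a $\mu$-system with probability tending to one.

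Take a $\mu/4$-net of the unit ball of operators, with at most $(9/\mu)^{N^2}$ elements. Suppose that the conclusion fails for some operator. Then, for some $B$ in the net, more than $N^3$ indices violate (4) with $\mu/2$ in place of $\mu$. For each of these indices $k$ which violates the second condition, choose a witness $l(k)$.

Consider the graph on the violating indices whose edges are the pairs $\{k,l(k)\}$ contained in this set. Each of its subgraphs has no more edges than vertices, and so has a vertex of degree at most two. The graph is therefore $3$-colourable. Hence there is a set $S$ of $q=\lceil N^3/3\rceil$ violating indices which contains none of their witnesses.

Fix $B$ and $S$, and condition on the $a_l$ with $l\notin S$. For $k\in S$, consider the event that $k$ violates the first condition, or the second one with some $l\notin S$. These events are independent, and each has probability at most $Kp$. The total probability of failure is thus at most
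$$(9/\mu)^{N^2}K^q(Kp)^q,$$
which tends to zero. $\square$

From now on $N_1$ is a large integer. The letter $C$ denotes absolute constants, independent of $N_1$, which may change from line to line. We set
$$N_{m+1}=\lceil\exp(N_m^{2/3})\rceil,\qquad \nu_m=N_m^{-1/16},\qquad\mu_m=\tfrac12\nu_m^2,$$
$$t_m=N_m^{-1/64},\qquad\delta_m=\frac1{\log(1/t_m)} .$$
Since $\delta_{m+1}\le64N_m^{-2/3}$, we have
$$m\delta_{m-1}\to0,\qquad\delta_{m+1}\sqrt{N_m}\to0,\qquad m^2t_m^{-2}\nu_m\to0. \tag{5}$$

Write $H=\ell_2$ as an orthogonal sum of subspaces $H_m$, $m\ge1$, with $\dim H_m=N_m$. Let $\pi_m$ be the projection onto $H_m$, and put
$$\pi_{<m}=\pi_1+\dots+\pi_{m-1},\qquad Q_m=\pi_m+\pi_{m+1}.$$
In sections 2 to 4 we take $Z=H\times H$, on which these projections act componentwise.

Let $I_0=\emptyset$, and let $I_m$, $m\ge1$, be disjoint index sets of cardinality $(m+1)N_{m+1}^4$. Attach to each $j\in I_m$ a weight $c_j$, in such a way that each of the values $0,\frac1m,\frac2m,\dots,1$ is taken $N_{m+1}^4$ times. In each $H_m$ choose a $\mu_m$-system $\mathcal A_m$ as in Lemma 2.2, labelled as follows:
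$$\mathcal A_m=\{a_j,a_j':j\in I_m\}\cup\{b_j,b_j':j\in I_{m-1}\}.$$
This is possible because $2|I_m|+2|I_{m-1}|\le\exp(5N_m^{2/3})$. For a linear map $B:H_m\to H$ we set $\tau(B)=\operatorname{tr}(\pi_mB)/N_m$.

**Lemma 2.3.** *Let $B:H_m\to H$ be linear with $\|B\|\le1$. All but at most $3N_m^3$ members $a$ of $\mathcal A_m$ satisfy*
$$|\langle Ba,a\rangle-\tau(B)|\le\nu_m,\qquad\|\pi_{<m}Ba\|\le\nu_m,$$
$$|\langle Ba,a'\rangle|\le\nu_m\quad\text{for all } a'\in(\mathcal A_m\cup\mathcal A_{m+1})\setminus\{a\}.$$

**Proof.** Apply Lemma 2.2 to $\pi_mB$ and to $B^*\pi_{<m}B$. The normalized trace of the second operator is at most $(\operatorname{rank}\pi_{<m})/N_m\le\mu_m$. With at most $2N_m^3$ exceptions, this gives all the conditions except those involving $\mathcal A_{m+1}$.

If $a'\in\mathcal A_{m+1}$ satisfies $\|B^*a'\|>\nu_m$, then $|\langle Be,a'\rangle|>\nu_mN_m^{-1/2}$ for some $e$ in a fixed orthonormal basis of $H_m$. As $\nu_m^2/N_m\ge2\mu_{m+1}$, Lemma 2.1 shows that there are at most $2N_m^2\nu_m^{-2}$ such $a'$. By the same lemma, each of them excludes at most $2\nu_m^{-2}$ members $a$ of $\mathcal A_m$. Finally $4N_m^2\nu_m^{-4}\le N_m^3$. $\square$

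## 3. A well-posed Lagrangian

We shall modify the bilinear form $\langle x,y\rangle$ so that it changes sign on many planes. The change is made by a very slow rotation, which preserves the conditioning.

For $j\in I_m$ set
$$\theta_j=\sqrt{c_j}\,a_j+\sqrt{1-c_j}\,b_j,\qquad\theta_j'=\sqrt{c_j}\,a_j'+\sqrt{1-c_j}\,b_j' .$$
These vectors form a $\mu_m$-system in $H_m\oplus H_{m+1}$. Identify $\mathbb R^2$ with $\mathbb C$ and define $W_j:\mathbb C\to H$ by $W_j(s+\mathrm is')=s\theta_j+s'\theta_j'$. For $z=(x,y)\in Z$ put
$$x[j]=W_j^*x=\langle x,\theta_j\rangle+\mathrm i\langle x,\theta_j'\rangle,\qquad z[j]=(x[j],y[j])\in\mathbb C^2 .$$

Fix a real $C^\infty$ function $\chi$ equal to $0$ on $]-\infty,-1]$ and to $1$ on $[-\frac12,+\infty[$, and let $\varphi=e^{\mathrm i\pi\chi}-1$. For $j\in I_m$ define
$$\sigma_j(z)=\delta_m\log\frac{|z[j]|}{\|Q_mz\|},\qquad h_j(z)=\operatorname{Re}\big(\varphi(\sigma_j(z))\,x[j]\,\overline{y[j]}\big),$$
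with $h_j(z)=0$ when $z[j]=0$. Let $\Lambda_m=\sum_{j\in I_m}h_j$.

We call $j\in I_m$ *active* at $z$ if $|z[j]|>t_m\|Q_mz\|$, and we denote by $I_m(z)$ the set of these indices. Where $Q_mz\ne0$ the function $h_j$ is $C^\infty$, and it vanishes with all its derivatives at the points where $j$ is not active. For active $j$ we write $\varphi_j=\varphi(\sigma_j(z))$ and
$$g_j(z)=\big(W_j(\overline{\varphi_j}\,y[j]),\,-W_j(\varphi_j\,x[j])\big).$$

**Lemma 3.1.** *For every $z$ one has $|I_m(z)|\le16t_m^{-2}$. The Gram matrix of all the vectors $\theta_j,\theta_j'$ with $j$ active at $z$ is within $\delta_1$ of the identity in operator norm. If $Q_mz\neq0$, then*
$$\|\nabla^\sharp h_j(z)-g_j(z)\|\le C\delta_m|z[j]|,\qquad\|\nabla^\sharp h_j(z)\|\le C|z[j]|\qquad(j\in I_m(z)), \tag{6}$$
$$\Big\|\nabla^\sharp\Lambda_m(z)-\sum_{j\in I_m(z)}g_j(z)\Big\|\le C\delta_m\|z\|. \tag{7}$$
*Moreover there is an absolute constant $C_0>0$ such that, for all $\zeta=(\xi,\eta)\in Z$,*
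$$\Big|\Lambda_m''(z)(\zeta,\zeta)-2\sum_{j\in I_m(z)}\operatorname{Re}\big(\varphi_j\,\xi[j]\,\overline{\eta[j]}\big)\Big|\le C_0\delta_m\|Q_m\zeta\|^2. \tag{8}$$

**Proof.** If $j\in I_m$ is active, one of the four real coordinates of $z[j]$ exceeds $\frac12t_m\|Q_mz\|$ in modulus. Lemma 2.1, applied to $Q_mx/\|Q_mz\|$ and to $Q_my/\|Q_mz\|$, gives the bound on $|I_m(z)|$.

Vectors indexed by $I_m$ and $I_{m+1}$ have inner products of modulus at most $\mu_{m+1}$, and vectors from more distant levels are orthogonal. The moduli of the off-diagonal entries in any row of the Gram matrix thus add up to at most $48N_1^{-3/32}\le\delta_1$. This proves the second assertion. In particular
$$\sum_{j\in I_m(z)}|\zeta[j]|^2\le2\|Q_m\zeta\|^2\quad\text{for all }\zeta\in Z .$$

For $j\in I_m(z)$ put $\omega_j=|\zeta[j]|+|z[j]|\,\|Q_m\zeta\|/\|Q_mz\|$, so that $\sum\omega_j^2\le8\|Q_m\zeta\|^2$. Differentiating the logarithms, we get
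$$|\sigma_j'(z)\zeta|\le\delta_m\frac{\omega_j}{|z[j]|},\qquad|\sigma_j''(z)(\zeta,\zeta)|\le\delta_m\frac{\omega_j^2}{|z[j]|^2}.$$
Since $\varphi'$ and $\varphi''$ are bounded, Leibniz' rule gives
$$\big|h_j'(z)\zeta-\operatorname{Re}\big(\varphi_j(\xi[j]\overline{y[j]}+x[j]\overline{\eta[j]})\big)\big|\le C\delta_m|z[j]|\,\omega_j,$$
$$\big|h_j''(z)(\zeta,\zeta)-2\operatorname{Re}\big(\varphi_j\,\xi[j]\overline{\eta[j]}\big)\big|\le C\delta_m\omega_j^2 .$$
The first inequality gives (6), and it gives (7) after summation and the Cauchy-Schwarz inequality. Summing the second one gives (8). $\square$

We now define
$$L_m(z)=\Lambda_m(z)+C_0\delta_m\big(\|Q_mx\|^2-\|Q_my\|^2\big),\qquad L(z)=\langle x,y\rangle+\sum_{m\ge1}L_m(z). \tag{9}$$
The function $L_m$ depends only on $Q_mz$, is even and homogeneous of degree two, and has a Hessian bounded by $C$ where $Q_mz\ne0$. It is therefore $C^1$ on $Z$. The operator $T_m=\nabla^\sharp L_m$ takes its values in the range of $Q_m$ and satisfies $\|T_mz-T_mz'\|\le C\|Q_m(z-z')\|$. The sum in (8) vanishes for the directions $(\xi,0)$ and $(0,\eta)$. Integration along segments thus yields
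$$C_0\delta_m\|Q_m(z-z')\|^2\le\langle T_mz-T_mz',z-z'\rangle\le3C_0\delta_m\|Q_m(z-z')\|^2. \tag{10}$$

The $Q_m$ with $m$ even have orthogonal ranges, and so have those with $m$ odd. Hence the series $\sum L_m$ and $\sum T_m$ converge pointwise, and the sum of any subfamily of the $T_m$ is $C$-Lipschitz. It follows that $L$ is a strictly convex-concave Lagrangian, with
$$T=\nabla^\sharp L=J+\sum_{m\ge1}T_m,\qquad J(x,y)=(y,-x).$$

We split $T=T_{\le m}+T_{>m}$, where
$$T_{\le m}=\sum_{k\le m}T_k,\qquad T_{>m}=J+\sum_{k>m}T_k .$$
By (10) and Lemma 1.1, for all $z,z_k\in Z$ and $\lambda_k\in\mathbb R$,
$$0\le\langle T_{>m}z,z\rangle\le C\delta_{m+1}\|z\|^2, \tag{11}$$
$$\Big\|T_{>m}\Big(\sum\lambda_kz_k\Big)-\sum\lambda_kT_{>m}z_k\Big\|\le C\delta_{m+1}\sum|\lambda_k|\,\|z_k\|. \tag{12}$$

**Proposition 3.2.** *The Lagrangian (9) satisfies (1) with $M=1/\alpha=1+C\delta_1$.*

**Proof.** Consider $L^{(n)}=\langle x,y\rangle+L_1+\dots+L_n$ on the finite dimensional space $G=(H_1\oplus\dots\oplus H_{n+1})^2$, and let $T^{(n)}=\nabla^\sharp L^{(n)}$. This operator is Lipschitz, and it is strongly monotone by (10). It is therefore a bijection of $G$ with a Lipschitz inverse.

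Let $z\in G$ satisfy $Q_mz\ne0$ for all $m\le n$. Index the following sums by $j\in I_1(z)\cup\dots\cup I_n(z)$. Define $W:\bigoplus_j\mathbb C\to H$ by $W(s_j)=\sum W_js_j$, and let $\Phi$ be multiplication by $(\varphi_j)$. By (8),
$$\big|(L^{(n)})''(z)(\zeta,\zeta)-2\langle(I+W\Phi W^*)\xi,\eta\rangle\big|\le C\delta_1\|\zeta\|^2 .$$
By Lemma 3.1, $W$ is within $\delta_1$ of the isometry $W_0=W(W^*W)^{-1/2}$. As $|1+\varphi_j|=1$, the operator $I+W_0\Phi W_0^*$ is orthogonal. The derivative of $T^{(n)}$ at $z$ is thus within $C\delta_1$ of an orthogonal operator.

The excluded points form a null set, and so does their image. Consequently $T^{(n)}$ and its inverse are $(1+C\delta_1)$-Lipschitz. Since $T=T^{(n)}$ on $(H_1\oplus\dots\oplus H_n)^2$, we conclude by density. $\square$

The operator $T_{>m}$ is nearly linear. The next lemma shows that $T_{\le m}$ takes few essentially different values.

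**Lemma 3.3.** *For large $m$, the image under $T_{\le m}$ of the unit ball of $Z$ can be covered by at most $\exp(N_m^{3/4})$ sets of diameter at most $C\delta_{m-1}$.*

**Proof.** Let $N=N_m$ and $\|z\|\le1$. Then $\|T_{\le m}z\|\le C$. By (7), $T_{\le m}z$ lies within $C\delta_{m-1}$ of the subspace
$$\pi_{<m}Z+\sum_{j\in S}(W_j\mathbb C)^2,\qquad S=I_{m-1}(z)\cup I_m(z).$$
Here $|S|\le32N^{1/32}$. There are thus at most $\exp(160N^{2/3+1/32})$ such subspaces, each of dimension at most $CN^{1/32}$. In each of them, the ball of radius $C$ has a $\delta_{m-1}$-net with at most $(C\log N)^{CN^{1/32}}$ points. It remains to observe that $\frac23+\frac1{32}<\frac34$. $\square$

## 4. Primal-dual instability

Let $E\subset Z$ be a nonzero finite dimensional subspace, let $P=P_E$, and introduce the inf-sup constant
$$\beta(E)=\min\{\|PTz\|:z\in E,\ \|z\|=1\}.$$
By (10), $PT$ is strongly monotone on $E$. Hence $\beta(E)>0$, and the equation $P(Tz-w)=0$ has a unique solution $z_E(w)\in E$, which is continuous in $w$. By homogeneity, $\|z_E(w)\|\le\|w\|/\beta(E)$.

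The mechanism of instability is visible for $E=(H_1\oplus\dots\oplus H_m)^2$. If $j\in I_m$ and $c_j=\frac12$, then $T(a_j,0)$ is close to $(0,b_j)$, which is orthogonal to $E$. For an arbitrary $E$ we must locate a suitable level and a suitable weight. This is the purpose of the following notion.

Fix $R\ge1$ and $\kappa\in\,]0,1[$. Let $a\in\mathcal A_m$ and $\gamma\in\mathbb R$. We call $z=(x,y)\in E$ a *response to $a$ with gain $\gamma$* if
$$\|z\|\le5R,\qquad\|P(T_{>m}z-J(a,0))\|\le\kappa,\qquad|\langle x,a\rangle-\gamma|\le\kappa, \tag{13}$$
and if, for all $a'\in(\mathcal A_m\cup\mathcal A_{m+1})\setminus\{a\}$,
$$\|\pi_{<m}z\|\le8Rm\nu_m,\qquad|\langle x,a'\rangle|+|\langle y,a'\rangle|\le8Rm\nu_m . \tag{14}$$
We say that $\gamma$ is a *gain of $E$ at level $m$* if $|\gamma|\le4R$ and all but at most $12N_m^3$ members of $\mathcal A_m$ have a response with gain $\gamma$.

**Lemma 4.1.** *There is $m_0$, depending on $R$ and $\kappa$ but not on $E$, such that the following holds for $m\ge m_0$.*

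*(a) If $\operatorname{dist}((e,0),E)\le\nu_m$ for all unit vectors $e\in H_m$, then $1$ is a gain at level $m$.*

*(b) If $\|P(0,e)\|\le\kappa$ for all unit vectors $e\in H_m$, then $0$ is a gain at level $m$.*

*(c) If $\beta(E)\ge1/R$, then $E$ has a gain at level $m$.*

**Proof.** For (a) take $z=P(a,0)$, and use that $T_{>m}$ is $C$-Lipschitz with $T_{>m}(a,0)=J(a,0)$. For (b) take $z=0$.

To prove (c), we extract an approximate linear solution operator from the nonlinear one. Write $N=N_m$ and $S(e)=z_E(J(e,0))$ for $e\in H_m$. Then $\|S(e)\|\le R\|e\|$.

Let $V_0\subset H_m$ be a subspace of dimension at least $2N^{3/4}$. Its unit ball contains $2^{\dim V_0}>\exp(N^{3/4})$ points at mutual distances at least $\frac12$. By Lemma 3.3, two of them, $e'$ and $e''$, satisfy
$$\|T_{\le m}S(e')-T_{\le m}S(e'')\|\le CR\delta_{m-1}.$$
Set
$$e=\frac{e'-e''}{\|e'-e''\|},\qquad z=\frac{S(e')-S(e'')}{\|e'-e''\|}.$$
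Subtracting the two Galerkin equations and using (12), we obtain
$$z\in E,\qquad\|z\|\le4R,\qquad\|P(T_{>m}z-J(e,0))\|\le CR\delta_{m-1}. \tag{15}$$

We repeat this in successive orthogonal complements. We get orthonormal vectors $e_1,\dots,e_d\in H_m$, with $N-d<2N^{3/4}$, and vectors $z_k$ such that each pair $(e_k,z_k)$ satisfies (15). On the span $V_1$ of the $e_k$, define linear maps by
$$\Gamma_1e_k=z_k,\qquad\Delta e_k=P(T_{>m}z_k-J(e_k,0)).$$
By (12), for all $e\in V_1$,
$$\|P(T_{>m}\Gamma_1e-J(e,0))-\Delta e\|\le CR\delta_{m+1}\sqrt N\,\|e\|. \tag{16}$$

The Hilbert-Schmidt norms of $\Gamma_1$ and $\Delta$ are at most $4R\sqrt N$ and $CR\delta_{m-1}\sqrt N$. Discarding at most $N/m^2$ singular directions of each, we find a subspace $V\subset V_1$, of codimension at most $2N^{3/4}+2N/m^2$ in $H_m$, such that
$$\|\Gamma_1|_V\|\le4Rm,\qquad\|\Delta|_V\|\le CRm\delta_{m-1}.$$
Let $\Gamma=\Gamma_1P_V:H_m\to E$, with components $\Gamma_x$ and $\Gamma_y$, and let $\gamma=\tau(\Gamma_x)$. We have $\tau(\Gamma^*\Gamma)\le16R^2$, whence $|\gamma|\le4R$.

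Apply Lemma 2.3 to the four contractions
$$\frac{\Gamma_x}{4Rm},\qquad\frac{\Gamma_y}{4Rm},\qquad\frac{\Gamma^*\Gamma}{(4Rm)^2},\qquad I-P_V .$$
For all but at most $12N^3$ members $a$ of $\mathcal A_m$, the vector $z=(x,y)=\Gamma a$ satisfies (14), together with
$$|\langle x,a\rangle-\gamma|\le4Rm\nu_m,\qquad\|z\|^2\le16R^2(1+m^2\nu_m),$$
$$\|a-P_Va\|^2\le2N^{-1/4}+2m^{-2}+\nu_m .$$
Taking $e=P_Va$ in (16), we get
$$\|P(T_{>m}z-J(a,0))\|\le CRm\delta_{m-1}+CR\delta_{m+1}\sqrt N+\|a-P_Va\| .$$
In view of (5), condition (13) holds for large $m$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Let $\varepsilon>0$. There is a strictly convex-concave Lagrangian $L$ on $Z=\ell_2\times\ell_2$, even and homogeneous of degree two, which is well-posed with $M=1/\alpha=1+\varepsilon$ and has the following properties for every approximating sequence $(E_n)$ of $Z$.*

*(a) $\beta(E_n)\to0$.*

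*(b) The Galerkin equation (2) has a unique solution $z_n(w)$ for each $n$ and each $w\in Z$. For all $w$ outside a meagre linear subspace of $Z$, depending on $(E_n)$,*
$$\sup_n\|z_n(w)\|=+\infty .$$

**Proof.** We take the Lagrangian (9), with $N_1$ so large that Proposition 3.2 gives the required constants.

(a) Fix $R\ge1$. We shall choose $\kappa$ small, and then $m_1\ge m_0$ large, both independently of the subspace. For all large $n$, the subspace $E=E_n$ satisfies the assumption of Lemma 4.1(a) at level $m_1$. It suffices to show that such an $E$ cannot satisfy $\beta(E)\ge1/R$. Assume that it does.

Since $P$ has finite rank, Lemma 4.1(b) applies at some level $m_2>m_1$. We thus have gains $\gamma_m$ for $m_1\le m\le m_2$, with $\gamma_{m_1}=1$ and $\gamma_{m_2}=0$. Choose $m$ such that $\gamma_m\ge\frac12>\gamma_{m+1}$, and then $c\in\{0,\frac1m,\dots,1\}$ such that
$$\big|c\gamma_m+(1-c)\gamma_{m+1}-\tfrac12\big|\le8R/m. \tag{17}$$
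There are $N_{m+1}^4>12N_m^3+12N_{m+1}^3$ indices $j\in I_m$ with $c_j=c$. For one of them, $a_j$ has a response $z^1=(x^1,y^1)$ with gain $\gamma_m$, and $b_j$ has a response $z^2=(x^2,y^2)$ with gain $\gamma_{m+1}$. We claim that
$$z=(x,y)=\sqrt c\,z^1+\sqrt{1-c}\,z^2\in E$$
is a spurious mode. Note that $\|z\|\le10R$. Below, the constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity bounded by a function of $R$ and $m$ alone which tends to zero as $m\to\infty$.

We first evaluate $PTz$. By (14), applied to both responses, we have $\|\pi_{<m}z\|=o(1)$ and
$$|z[k]|\le CRm\nu_m\quad\text{for all } k\in(I_1\cup\dots\cup I_m)\setminus\{j\}.$$
At most $16mt_m^{-2}$ of these indices are active. By (6) and (5), their total contribution to $T_{\le m}z$ is $o(1)$. The quadratic terms of $L_1,\dots,L_m$ contribute at most $C\|\pi_{<m}z\|+C\delta_{m-1}\|z\|=o(1)$. Hence
$$T_{\le m}z=\nabla^\sharp h_j(z)+o(1).$$
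Likewise $|z^2[k]|\le CRm\nu_{m+1}$ for all $k\in I_{m+1}$, so that $T_{m+1}z^2=o(1)$. With (12) this gives
$$T_{>m}z=\sqrt c\,T_{>m}z^1+\sqrt{1-c}\,T_{>m+1}z^2+o(1).$$
Using (13) and $J(\theta_j,0)=(0,-\theta_j)$, we arrive at
$$PTz=P\big((0,-\theta_j)+\nabla^\sharp h_j(z)\big)+O(\kappa)+o(1). \tag{18}$$

We next evaluate $\nabla^\sharp h_j(z)$. By (14), (13) and (17),
$$x[j]=c\langle x^1,a_j\rangle+(1-c)\langle x^2,b_j\rangle+o(1)=\tfrac12+O(\kappa)+o(1).$$
Taking the inner product of the residual in (13) with $z^1\in E$, we get
$$|\langle T_{>m}z^1,z^1\rangle+\langle y^1,a_j\rangle|\le5R\kappa .$$
By (11), it follows that $\langle y^1,a_j\rangle=O(R\kappa)+o(1)$. The same holds for $\langle y^2,b_j\rangle$, and therefore, by (14), for $y[j]$.

If $\kappa$ is small and $m_1$ is large, then $\langle x,\theta_j\rangle\ge\frac13$. Thus $\|z\|\ge\frac13$, and $\sigma_j(z)\ge-\delta_m\log(30R)\ge-\frac12$. Hence $j$ is active and $\varphi_j=-2$. By (6),
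$$\nabla^\sharp h_j(z)=\big(-2W_j(y[j]),\,2W_j(x[j])\big)+o(1)=(0,\theta_j)+O(R\kappa)+o(1).$$
The main terms in (18) cancel. With an absolute constant $C_1$, we obtain
$$\frac1{3R}\le\beta(E)\|z\|\le\|PTz\|\le C_1R\kappa+o(1).$$
This is a contradiction if $\kappa\le1/(6C_1R^2)$ and $m_1$ is large enough.

(b) Let $\beta_n=\beta(E_n)$, and let $e_n\in E_n$ be a unit vector with $\|P_nTe_n\|=\beta_n$. Then $\langle Te_n,e_n\rangle\le\beta_n$, and (3) gives
$$|\langle Tz,e_n\rangle|\le C\sqrt{\beta_n}\,\|z\|\quad\text{for all } z\in E_n. \tag{19}$$
In particular $|\langle w,e_n\rangle|\le C\sqrt{\beta_n}\,\|z_n(w)\|$. If $(z_n(w))$ is bounded, then $w$ belongs to the linear subspace
$$\big\{w\in Z:\ \sup_n\beta_n^{-1/2}|\langle w,e_n\rangle|<+\infty\big\}.$$
By (a) and the Banach-Steinhaus theorem, this subspace is meagre. $\square$

**Remark 4.3.** Let $\kappa_n\to0$ be a positive sequence fixed independently of the data. By (19), the divergence in (b) extends to all approximate solutions $z_n\in E_n$ with $\|P_n(Tz_n-w)\|\le\kappa_n(1+\|z_n\|)$. It suffices to replace $\sqrt{\beta_n}$ by $\sqrt{\beta_n}+\kappa_n$. Thus a Tikhonov term $\kappa_nz$ with prescribed vanishing parameters does not restore convergence.

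We return to the duality scheme of [3]. Let $(X_n)$ and $(Y_n)$ be approximating sequences of $H$, of arbitrary dimensions. Let $i_A$ denote the indicator function of a set $A$. The perturbation functions attached to the Lagrangian (9) and to its restrictions are
$$F(x,u)=\sup_{y\in H}\big(L(x,y)+\langle u,y\rangle\big),\qquad F_n(x,u)=i_{X_n}(x)+\sup_{y\in Y_n}\big(L(x,y)+\langle u,y\rangle\big).$$
They are proper, convex and lower semicontinuous, with conjugates
$$F^*(v,y)=\sup_{x\in H}\big(\langle v,x\rangle-L(x,y)\big),\qquad F_n^*(v,y)=i_{Y_n}(y)+\sup_{x\in X_n}\big(\langle v,x\rangle-L(x,y)\big).$$
For $w=(v,u)$, the discrete problem has the saddle point $z_n(w)$. Its optimal value is
$$p_n(w)=\min_x\big(F_n(x,u)-\langle v,x\rangle\big)=-\min_y\big(F_n^*(v,y)-\langle u,y\rangle\big).$$

**Corollary 4.4.** *For all approximating sequences $(X_n)$ and $(Y_n)$, the following holds.*

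*(a) $F_n\to F$ in the sense of Mosco, and the constant sequence $F$ satisfies (H1) and (H2).*

*(b) The sequence $(p_n(w))$ is unbounded for all $w=(v,u)$ outside a meagre set. For each such $w$, at least one of the Mosco convergences $F_n(\cdot,u)\to F(\cdot,u)$ and $F_n^*(v,\cdot)\to F^*(v,\cdot)$ fails.*

*(c) No subsequence of $(F_n)$ satisfies both (H1) and (H2).*

**Proof.** (a) By the formulas above, $(v,y)\in\partial F(x,u)$ if and only if $T(x,y)=(v,u)$. In that case $F(x,u)=L(x,y)+\langle u,y\rangle$. Given such a point, put $(x_n,y_n)=P_n(x,y)$ and $(v_n,u_n)=T(x_n,y_n)$. Then $(v_n,y_n)\in\partial F_n(x_n,u_n)$, these points converge to the given ones, and $F_n(x_n,u_n)\to F(x,u)$. By Attouch's theorem ([2], Theorem 3.66), this graph convergence of the subdifferentials, together with the convergence of the values, implies Mosco convergence.

For $\|u\|\le1$, the point $(x,y)=T^{-1}(0,u)$ satisfies $\|x\|\le C$ and $F(x,u)\le C$. This is (H1). For $\|v\|\le1$, the point $T^{-1}(v,0)$ provides $y$ with $F^*(v,y)\le C$. Hence $F(\cdot,0)\ge\|\cdot\|-C$, which gives (H2).

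(b) The function $p_n$ is continuous. If $z_n(w)=(x_n,y_n)$, then $p_n$ is concave in $v$ with supergradient $-x_n$, and convex in $u$ with subgradient $y_n$. Suppose that $(p_n(w))$ is bounded for each $w$ in a nonmeagre set. One of the closed sets $\{w:\sup_n|p_n(w)|\le k\}$ then contains a ball. The supergradients and subgradients are uniformly bounded on a smaller ball, contrary to Theorem 4.2(b).

If both Mosco convergences hold at $(v,u)$, recovery sequences for the exact primal and dual solutions bound $p_n(w)$ from above and from below. This proves the second assertion.

(c) A subsequence of an approximating sequence is approximating, so we may consider the whole sequence. Each $F_n$ is even, nonnegative and homogeneous of degree two. Thus (H2) gives $F_n(x,0)\ge\rho\|x\|^2$ with $\rho>0$ independent of $n$. For $\|u\|\le s$, let $x_u$ be given by (H1). Convexity and evenness yield
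$$\tfrac\rho4\|x-x_u\|^2\le F_n\big(\tfrac12(x-x_u),0\big)\le\tfrac12F_n(x,u)+\tfrac12c .$$
For $\|v\|\le1$ it follows that $-c-r-\frac1{2\rho}\le p_n(v,u)\le c+r$. This contradicts (b). $\square$

The same example settles the nonlinear version of the existence question of [1], where the trial and test spaces have equal dimensions but are otherwise unrelated.

**Corollary 4.5.** *For every $\varepsilon>0$ there is a bijection $A:\ell_2\to\ell_2$, with $A$ and $A^{-1}$ both $(1+\varepsilon)$-Lipschitz, which has the following property. Let $(X_n)$ and $(Y_n)$ be approximating sequences with $\dim X_n=\dim Y_n$. Then, for all $u$ outside a meagre linear subspace, there is no bounded sequence $x_n\in X_n$ satisfying $P_{Y_n}(Ax_n-u)=0$ for all large $n$.*

**Proof.** Let $Ax=\nabla_yL(x,0)$ and $A'y=\nabla_xL(0,y)$. Let $D=2C_0\sum\delta_mQ_m$, a positive compact operator of norm at most $C\delta_1$. Each $h_j$ vanishes when $x=0$ or $y=0$, so that
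$$T(x,0)=(Dx,-Ax),\qquad T(0,y)=(A'y,Dy).$$
By Proposition 3.2, the odd homogeneous maps $A$ and $A'$ are bi-Lipschitz with constants $1+C\delta_1$, and we take $N_1$ large. They are weakly continuous on bounded sets, because each of their coordinates depends on finitely many coordinates of the argument.

The map obtained from $L^{(n)}$ in the same way as $A$ is bi-Lipschitz on $H_1\oplus\dots\oplus H_{n+1}$, with the same constants. It is onto by invariance of domain, and its first $n$ block components agree with those of $A$. Take the preimages of $\pi_{<n+2}u$ under these maps. Any weak cluster point of them solves $Ax=u$, so $A$ is onto.

As in Theorem 4.2(b), it now suffices to find unit vectors $y_n\in Y_n$ such that
$$\sup\{|\langle Ax,y_n\rangle|:x\in X_n,\ \|x\|\le1\}\to0. \tag{20}$$
Let $e_n=(\xi_n,\eta_n)$ be as in (19), for $E_n=X_n\times Y_n$. By (10), $De_n\to0$. Applying (19) to $(x,0)$ and to $(0,y)$, we see that $\langle Ax,\eta_n\rangle$ and $\langle A'y,\xi_n\rangle$ tend to zero uniformly on the unit balls of $X_n$ and $Y_n$. For the indices with $\|\eta_n\|\ge\frac12$, we take $y_n=\eta_n/\|\eta_n\|$.

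For the other indices we have $\|\xi_n\|\ge\frac12$. The subspace $X_n\cap\xi_n^\perp$ has smaller dimension than $Y_n$. By the Borsuk-Ulam theorem, there is a unit vector $y_n\in Y_n$ with $A'y_n$ orthogonal to it. Along these indices $P_{X_n}A'y_n\to0$. Every weak cluster point $y$ of $(y_n)$ then satisfies $A'y=0$, so $y=0$. Hence $Dy_n\to0$. By (3),
$$|\langle Ax,y_n\rangle-\langle A'y_n,x\rangle|\le2\langle Dx,x\rangle^{1/2}\langle Dy_n,y_n\rangle^{1/2},$$
and (20) follows. $\square$

## 5. Examples of stability

In this section $X$ and $Y$ are arbitrary separable Hilbert spaces, and $L$ is any well-posed Lagrangian, with the constants of (1). The first result covers all well-posed quadratic Lagrangians. Its proof uses the spectral slicing of the Weyl-von Neumann theorem.

**Proposition 5.1.** *Assume that the well-posed Lagrangian has the form $L(x,y)=f(x)+\langle Bx,y\rangle-g(y)$, with $B$ linear and continuous. There is an increasing approximating sequence $E_n=X_n\times Y_n$ such that (2) has a unique solution $z_n(w)$ for all $n$ and $w$, and*
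$$\|z_n(w)-T^{-1}w\|\le\Big(1+\frac{8M^2}{\alpha^2}\Big)\operatorname{dist}(T^{-1}w,E_n).$$

**Proof.** Let $B=U|B|$ be the polar decomposition. Put $B_0=Us(|B|)$ with $s(t)=\frac\alpha4\lfloor4t/\alpha\rfloor$, so that $\|B-B_0\|\le\alpha/4$. The space $X$ is the orthogonal sum of $X^0=\ker B_0$ and of finitely many other eigenspaces $X^1,\dots,X^q$ of $s(|B|)$. Choose increasing finite dimensional subspaces $X_n^k\subset X^k$ and $Y_n^0\subset\ker B_0^*$ with dense unions, and set
$$X_n=\bigoplus_{k\ge0}X_n^k,\qquad Y_n=Y_n^0\oplus\bigoplus_{k\ge1}UX_n^k .$$
Then $E_n$ is invariant under $(x,y)\mapsto(B_0^*y,-B_0x)$.

Let $z,z'\in E_n$, $d=\|z-z'\|$ and $\rho=\|P_n(Tz-Tz')\|$. The map $G=(\nabla f,\nabla g)$ is the $M$-Lipschitz gradient of a convex function. By the Baillon-Haddad inequality [6],
$$\|Gz-Gz'\|^2\le M\langle Gz-Gz',z-z'\rangle=M\langle Tz-Tz',z-z'\rangle\le M\rho d .$$
Using the invariance of $E_n$, we get
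$$\alpha d\le\rho+\|(I-P_n)(Tz-Tz')\|\le\rho+\sqrt{M\rho d}+\tfrac14\alpha d .$$
Since $\rho\le Md$, it follows that
$$\|P_n(Tz-Tz')\|\ge\frac{\alpha^2}{8M}\|z-z'\|. \tag{21}$$
Thus $P_nT$ is monotone and bi-Lipschitz on $E_n$, hence bijective. The error bound follows from (21) applied to $z_n(w)$ and $P_nT^{-1}w$. $\square$

**Corollary 5.2.** *If a well-posed Lagrangian is $C^2$ near a point $z_0$, then some Galerkin scheme converges in norm for all data in a neighbourhood of $Tz_0$.*

**Proof.** Apply Proposition 5.1 to the quadratic Lagrangian $\frac12L''(z_0)(\zeta,\zeta)$. By (21), the operators $S_n=P_nT'(z_0)|_{E_n}$ have uniformly bounded inverses. There is therefore an open ball $\Omega$ centred at $z_0$ such that the maps $z\mapsto z-S_n^{-1}P_n(Tz-w)$ are $\frac12$-Lipschitz on $E_n\cap\Omega$.

If $w=T\bar z$ with $\bar z\in\Omega$, these maps move $P_n\bar z$ by a distance tending to zero. For large $n$ they have fixed points $z_n$, and $z_n\to\bar z$. The solution set of (2) is convex by monotonicity, and $z_n$ is isolated in it. Hence $z_n$ is the only solution. $\square$

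The Lipschitz gradient in Theorem 4.2 therefore cannot be improved to $C^2$ regularity, even on a small open set. Finally, convergence can always be recovered by adding a term of fixed strength on the fine scales, in the spirit of the subgrid viscosity of [13].

**Proposition 5.3.** *Let $L$ be well-posed and let $(E_n)$ be an increasing approximating sequence. There are integers $k(n)\ge n$ such that, for every $w$, the equation*
$$z\in E_{k(n)},\qquad P_{k(n)}(Tz-w)+(I-P_n)z=0$$
*is solvable for large $n$, and its solutions converge in norm to $T^{-1}w$.*

**Proof.** By compactness, we can choose $k=k(n)\ge n$ with $\|(I-P_k)Tz\|\le1/n$ for all $z\in E_n$ such that $\|z\|\le n$. The operator $S_n=P_kT+I-P_n$ is monotone on $E_k$. Let $\bar z_n=P_nT^{-1}w$ and fix $r>0$.

Let $z\in E_k$ with $\|z-\bar z_n\|=r$, and put $\rho=\|S_nz-S_n\bar z_n\|$ and $e=\|(I-P_n)z\|$. The monotonicity of $T$ gives $e^2\le\rho r$. For large $n$ we thus have
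$$\alpha r\le\|Tz-T\bar z_n\|\le\rho+e+Me+\frac2n\le\rho+(1+M)\sqrt{\rho r}+\frac2n .$$
Hence $\rho$ is bounded below on this sphere by a positive number independent of $n$.

By monotonicity, the linear homotopy from $S_n-S_n\bar z_n$ to $I-\bar z_n$ does not vanish on the sphere, so the Brouwer degree equals one. Moreover $S_n\bar z_n-P_kw\to0$. For large $n$, the equation $S_nz=P_kw$ therefore has a solution inside the sphere and none on it. Its solution set is convex, so it lies inside the sphere. Since $r$ is arbitrary, the proof is complete. $\square$

**Remark 5.4.** The Lagrangian of Theorem 4.2 comes from a probabilistic construction with very rapidly growing blocks, and the proof gives no useful rate for $\beta(E_n)\to0$. Its coupling is not bilinear, as Proposition 5.1 requires. We do not know whether a Fenchel problem $\inf_x\big(f(x)+g(Bx+u)\big)$ with a nonsmooth Lagrangian, satisfying (H1) and (H2), can also defeat every Galerkin scheme.

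## References

[1] W. Arendt, I. Chalendar, R. Eymard: Galerkin approximation of linear problems in Banach and Hilbert spaces, IMA J. Numer. Anal. 42 (2022) 165–198; arXiv:1908.03326.

[2] H. Attouch: Variational convergence for functions and operators, Pitman, Boston, 1984.

[3] D. Azé, A. Rahmouni: On primal-dual stability in convex optimization, J. Convex Anal. 3 (1996) 309–327.

[4] I. Babuška: Error-bounds for finite element method, Numer. Math. 16 (1971) 322–333.

[5] K. Back: Convergence of Lagrange multipliers and dual variables for convex optimization problems, Math. Oper. Res. 13 (1988) 74–79.

[6] H.H. Bauschke, P.L. Combettes: Convex analysis and monotone operator theory in Hilbert spaces, 2nd ed., Springer, Cham, 2017.

[7] F. Brezzi: On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers, RAIRO Anal. Numér. 8 (1974) 129–151.

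[8] F.E. Browder: Approximation-solvability of nonlinear functional equations in normed linear spaces, Arch. Rational Mech. Anal. 26 (1967) 33–42.

[9] A.M. Davie: The approximation problem for Banach spaces, Bull. London Math. Soc. 5 (1973) 261–266.

[10] P. Enflo: A counterexample to the approximation problem in Banach spaces, Acta Math. 130 (1973) 309–317.

[11] T. Furuya, M. Puthawala, M.V. de Hoop, M. Lassas: Can neural operators always be continuously discretized?, arXiv:2412.03393, 2024.

[12] E.D. Gluskin: Diameter of the Minkowski compactum is approximately equal to $n$, Funct. Anal. Appl. 15 (1981) 57–58.

[13] J.-L. Guermond: Stabilization of Galerkin approximations of transport equations by subgrid modeling, Math. Model. Numer. Anal. 33 (1999) 1293–1316.

[14] F. John: Rotation and strain, Comm. Pure Appl. Math. 14 (1961) 391–413.

[15] N.J. Kalton, N.T. Peck: Twisted sums of sequence spaces and the three space problem, Trans. Am. Math. Soc. 255 (1979) 1–30.

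[16] M. Ledoux: The concentration of measure phenomenon, American Mathematical Society, Providence, 2001.

[17] M. Levitin, E. Shargorodsky: Spectral pollution and second order relative spectra for self-adjoint operators, IMA J. Numer. Anal. 24 (2004) 393–416.

[18] U. Mosco: Convergence of convex sets and of solutions of variational inequalities, Adv. Math. 3 (1969) 510–585.

[19] W.V. Petryshyn: On the approximation-solvability of equations involving A-proper and pseudo-A-proper mappings, Bull. Am. Math. Soc. 81 (1975) 223–312.

[20] R.T. Rockafellar: Conjugate duality and optimization, SIAM, Philadelphia, 1974.
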